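# Long Edges in Optimum Degree-restricted Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, an optimum salesman tour or a minimum spanning tree has only $O(1)$ edges of length at least $s$ that meet a given ball of radius $s$. We show that this packing property fails for the Euclidean Degree-restricted MST. For degree bound $d=3$, any fixed $k\ge4$ and any $\epsilon>0$, we construct $n$ points in $\mathbb R^k$ on which every optimum tree has at least $n^{1-1/(k-1)-\epsilon}$ such edges. Every larger $d$ has a polynomial lower bound once $k$ exceeds a constant times $\log d$. These instances need a very large bounding box: if its side is $L$, we prove that there are only $O(\log(2+L/s))$ such edges.

We also find the true order of the Crossing Lemma of Arora and Chang, where $L=n^3$ and $s\ge1$. We lower its bound from $O(\log^{2k+1}n)$ to $O(\log^{2k-1}n)$ for all $k\ge2$ and $d\ge3$, and show that this is tight for $d=3$ and $d=4$.

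## 1 Introduction

Given $n$ points in $\mathbb R^k$ and an integer $d$, the *degree-restricted minimum spanning tree problem* asks for a shortest spanning tree of maximum degree at most $d$. We call such a tree an *optimum tree*, and treat $k$ and $d$ as constants. For $d=2$ an optimum tree is a salesman path. For $d\ge3^k$ it is an ordinary minimum spanning tree (MST). In the plane the problem is NP-hard for $d=3$ (Papadimitriou and Vazirani [12]) and for $d=4$ (Francke and Hoffmann [6]). Constant-factor approximations were given by Khuller, Raghavachari and Young [10] and improved in [4, 14, 7].

At both extremes of $d$, long edges cannot crowd together: only $O(1)$ edges of length at least $s$ meet a ball of radius $s$. For tours this is the *packing property*. It underlies the exact algorithms of Kann [9], Smith and Wormald [13], and de Berg, Bodlaender, Kisfaludi-Bak and Kolay [3].

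For the degrees in between, the closest result we know is the Crossing Lemma of Arora and Chang [2]. They used it to adapt Arora's method for TSP [1] and obtain a quasipolynomial approximation scheme. Suppose the bounding box has side $n^3$, and let $S$ be a $(k-1)$-dimensional cube of side $s\ge1$. The lemma counts the edges that cross $S$ and whose *rearrangeable path*, a path leading down to a node of degree less than $d$, is longer than $s/(c\log n)$. The bound is $O(\log^5n)$ in the plane and $O(\log^{2k+1}n)$ in $\mathbb R^k$. It applies in particular to the crossing edges longer than $s$. The two extreme cases suggest that the number of those should really be constant.

In this paper we show that it is not. Let
$$\gamma=1-\frac{\log_2(d-1)}{k-1}.$$
For $d=3$ and $k\ge4$, and for every larger $d$ once $k$ exceeds a constant times $\log d$, we construct instances on which every optimum tree sends $n^{\gamma-\epsilon}$ edges longer than $s$ through $S$. For degree 3 in $\mathbb R^4$ this is $n^{2/3-\epsilon}$. So in these dimensions the Crossing Lemma is false without its assumption on the bounding box. Under that assumption we still obtain $(\log n)^{\gamma-\epsilon}$ long edges, and we prove an upper bound of $O(\log n)$. Note that $\gamma\to1$ as $k$ grows. We do not settle the packing property in dimensions 2 and 3.

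We also determine how far the Crossing Lemma itself can be improved. Its exponent can be lowered to $2k-1$ for all $k\ge2$ and $d\ge3$, and no further when $d$ is 3 or 4. In the plane the answer for these two degrees is $\Theta(\log^3n)$.

## 2 Bundles of Long Edges

Throughout, $d\ge3$ and $D=d-1$. A node of a tree is *free* if its degree is at most $D$.

**THEOREM 1 (BUNDLE THEOREM)** *There is a function $k_0(d)=O(\log d)$, with $k_0(3)=4$, such that the following holds for all $d\ge3$, $k\ge k_0(d)$, $\epsilon>0$ and sufficiently large $n$.*

*(a) There are $n$ points in $\mathbb R^k$, a cube $Q$ of some side $s$, and a facet $S$ of $Q$, such that every optimum tree has at least $n^{\gamma-\epsilon}$ edges that have one end in $Q$, cross $S$, and are longer than $s$.*

*(b) The same holds with $(\log n)^{\gamma-\epsilon}$ edges if we require that the bounding box has side $n^3$, that $s\ge1$, and that all internode distances are at least 1.*

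The idea is to place the nodes on concentric spheres of rapidly growing radii. A distant node in direction $y$ saves about $r\langle x,y\rangle$ by attaching to the node $rx$ instead of to the center. But $rx$ has room for only $D$ children. If we supply $D$ better candidates, the edge from the distant node must pass it by. These candidates in turn need children of their own, and so on. A branch can stop only at a direction that is obtuse to every edge still passing by. Our task is to reach such directions with few nodes.

### 2.1 From Plans to Instances

**DEFINITION 2 (PLAN)** *A* plan *is a sequence $G_1,G_2,\dots,G_M$ of nonempty finite sets of unit vectors, called* groups. *Members of different groups are regarded as distinct. Each $G_i$ has a* threshold *$p_i\ge0$ and a set of* children *$\Gamma_i\subseteq G_{i+1}\cup\dots\cup G_M$. The sets $\Gamma_i$ are disjoint. For each $i$, either $|\Gamma_i|=D|G_i|$, or $\Gamma_i=\emptyset$ and $p_i=0$.*

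*A* root *is a vector lying in no $\Gamma_i$. A* wall *of $G_i$ is a member of a later group that is a root or a child of a group earlier than $G_i$. The plan has* margin *$\mu\in(0,1]$ if for every $i$ and every $x\in G_i$:*

- *(P1) $\langle x,y\rangle\ge p_i+\mu$ for all $y\in\Gamma_i$;*
- *(P2) $\langle x,w\rangle\le p_i-\mu$ for all walls $w$ of $G_i$;*
- *(P3) $|x-x'|\ge1-p_i+\mu$ for all other $x'\in G_i$.*

The thresholds play the role of the node penalties of Held and Karp [8].

**LEMMA 3 (REALIZATION LEMMA)** *Take a plan with $N$ vectors, $t$ roots and margin $\mu$, and let $\rho\ge7N/\mu$. Let $H$ be a finite set of at least $t$ points on a unit segment that starts at the origin. Form the instance consisting of $H$ and the nodes $\rho^ix$, for all $i$ and all $x\in G_i$. In every optimum tree, the node of each root is adjacent to a node of $H$.*

PROOF: We identify vectors with their nodes. The nodes of $G_i$ have *level* $i$, and those of $H$ have level 0. An *assignment* $f$ maps each node outside $H$ to another node, so that no node outside $H$ has more than $D$ preimages. Its cost is $F(f)=\sum_P|P-f(P)|$. It is *correct at level* $i\ge1$ if the nodes it maps to level $i$ are exactly those of $\Gamma_i$.

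Suppose $f$ is correct at all levels. Then it maps every node to a lower level, and maps the roots to $H$. Move the roots' edges to distinct nodes of $H$, and join $H$ by a path along its segment. This gives a spanning tree of degree at most $d$ and cost at most $F(f)+N+1$.

Now hang an optimum tree from a node of $H$. Its parent function is an assignment $f_0$, and $F(f_0)$ is at most the cost of the tree. Hence
$$F(f_0)\le F(f)+N+1\quad\text{for every $f$ correct at all levels.}\tag{1}$$
It suffices to show that $f_0$ is correct at all levels. Suppose not, and let $i$ be the highest level at which it fails.

Consider any assignment $f$ that is correct above level $i$ and agrees with $f_0$ on $\Gamma_{>i}=\bigcup_{j>i}\Gamma_j$. A node $P=\rho^jy$ outside $\Gamma_{>i}$ is mapped to level at most $i$. Up to an error of $2\rho^{i-1}$, the length $|P-f(P)|$ is as follows.

| | $f(P)$ below level $i$ | $f(P)=\rho^ix$ |
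|---|---|---|
| $j>i$ | $\rho^j$ | $\rho^j-\rho^i\langle x,y\rangle$ |
| $j=i$ | $\rho^i$ | $\rho^i\lvert x-y\rvert$ |
| $j<i$ | $0$ | $\rho^i$ |

For the upper right entry the error is at most $\rho^{2i}/(2(\rho^j-\rho^i))\le\rho^{i-1}$. The other entries follow from the triangle inequality.

Define the *gain* of a node mapped to level $i$ as $\langle x,y\rangle$, $1-|x-y|$ or $-1$, according to its row. Then, up to an error of $2N\rho^{i-1}$,
$$F(f)=B-\rho^i\cdot(\text{total gain}),$$
where $B$ does not depend on $f$. The nodes in the first row are the children and walls of $G_i$. So by (P1)–(P3), a node of $\Gamma_i$ has gain at least $p_i+\mu$, and any other node has gain at most $p_i-\mu$.

Suppose that $f_0$ fails to map $a$ nodes of $\Gamma_i$ to level $i$, and maps $b$ other nodes there. Then $a+b\ge1$. Moreover, either $|\Gamma_i|=D|G_i|$, in which case $b\le a$, or $p_i=0$. Remove the $b$ nodes from level $i$ and map the $a$ nodes to its vacant places. Then reassign the nodes that belong below level $i$ in any correct way.

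The resulting assignment $f$ is correct at all levels. Its total gain exceeds that of $f_0$ by at least $a(p_i+\mu)-b(p_i-\mu)\ge\mu$. Therefore
$$F(f_0)-F(f)\ge\mu\rho^i-4N\rho^{i-1}\ge3N,$$
contradicting (1). □

We build plans recursively.

**DEFINITION 4 (CLEARING)** *Let $x$ be a unit vector and $W$ a set of unit vectors. A plan* clears $x$ past $W$ *if $G_1=\{x\}$, the only root is $x$, and every group satisfies (P2) for all $w\in W$ as well as for its own walls. We also call the members of $W$ walls.*

REMARK 1 Let $F_0=\{x\},F_1,\dots,F_j$ be sets with $|F_i|=D^i$. Suppose that for each $i<j$, the set $F_i$ with children $F_{i+1}$ satisfies (P1)–(P3) with walls $W$. There are two ways to complete a plan that clears $x$ past $W$.

1. If $F_j$ satisfies (P2) and (P3) with threshold 0, make it a childless group.
2. List $F_j$ as $y_1,\dots,y_q$, and append in this order plans that clear each $y_l$ past $W\cup\{y_{l+1},\dots,y_q\}$.

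In the second case the only additional walls of a group in the plan for $y_l$ are $y_{l+1},\dots,y_q$. So in both cases the margin is the least of the margins used.

We describe directions in the stereographic chart. For $u\in\mathbb R^{k-1}$ let $\hat u=(2u,|u|^2-1)/(1+|u|^2)$. The *polar angle* of this unit vector, measured from $-e_k$, is $2\arctan|u|$. Also,
$$1-\langle\hat u,\hat v\rangle=\frac{2|u-v|^2}{(1+|u|^2)(1+|v|^2)}.\tag{2}$$
To clear a point $u$ of the chart means to clear $\hat u$. Put $R_0=e^{-200}$. The next lemma is proved in Section 3, where we choose $k_0(d)$ so that $\gamma>0$ for all $k\ge k_0(d)$.

**LEMMA 5 (ESCAPE LEMMA)** *Let $k\ge k_0(d)$. For every $\kappa>0$ there are $N_\kappa$ and $\mu_\kappa>0$ such that every $x\in\mathbb R^{k-1}$ with $\kappa\le|x|\le R_0$ can be cleared past the ball $\{w:|w|\le|x|-\kappa\}$, with at most $N_\kappa$ vectors and margin $\mu_\kappa$.*

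### 2.2 Proof of Bundle Theorem

The Escape Lemma handles a point separated from its walls by a constant gap. The exponent $\gamma$ comes from the cost of enlarging a tiny gap to a constant one. Call $x\ne0$ *$r$-isolated* from $W$ if every $w\in W$ has $|w|\le|x|$ and $|x-w|\ge r$.

SPECIFICATION OF PARAMETERS: Fix a small $\eta\in(0,1/100)$ and a large integer $j$. Let $c_k\in(0,1)$ be a sufficiently small constant depending only on $k$. Put
$$\lambda=2-10\eta,\qquad q=D^j,\qquad A=\tfrac12c_k\eta\,\lambda^{j-1}q^{-1/(k-1)}.$$
Since $D^{1/(k-1)}=2^{1-\gamma}$, we can choose $\eta$ and then $j$ so that $A\ge2$ and $\alpha=\log q/\log A$ is as close as we wish to $(\log_2D)/\gamma$.

By (2) we can fix $R_1\le R_0$ so that
$$2(1-\eta)|u-v|^2\le1-\langle\hat u,\hat v\rangle\le2|u-v|^2\qquad\text{for }|u|,|v|\le R_1.\tag{3}$$
Finally, let $r_0>0$ be sufficiently small in terms of all these constants.

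STEP 1: ONE ROUND. Let $x$ be $r$-isolated from $W$, where $r\le r_0$ and $|x|+2^jr\le R_1$. For $1\le i\le j$ put
$$h_i=\lambda^{i-1}r/2,\qquad\Delta_i=c_k\eta h_iq^{-1/(k-1)}.$$
Choose a set $F_i$ of $D^i$ points within distance $\eta h_i$ of $x+h_ix/|x|$. We require that their mutual distances be at least $\Delta_i$ and that their norms differ by at least $\Delta_i/(2q)$. To find such a set, take points of a grid of spacing $2\Delta_i$ in the ball of half the radius. Sort them by norm, and move the $l$th point away from the origin by $l\Delta_i/(2q)$.

The point $x$ is within $(1+\eta)r/2$ of every point of $F_1$, and at least $r$ from every wall. By (3), the threshold $1-r^2$ serves for $\{x\}$, with margin $r^2/4$.

Now let $1\le i<j$. A point of $F_i$ has norm at least $|x|+(1-\eta)h_i$, so it is at least $(1-\eta)h_i$ from every wall. Its distance to any point of $F_{i+1}$ is at most
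$$(\lambda-1+\eta+\eta\lambda)h_i\le(1-7\eta)h_i.$$
By (3), the threshold $1-2(1-5\eta)h_i^2$ gives (P1) and (P2) with margin $4\eta h_i^2$. Distinct $u,u'\in F_i$ satisfy $|\hat u-\hat u'|\ge\Delta_i\ge3h_i^2$, because $r_0$ is small. This gives (P3) with margin $h_i^2$. All these margins are at least $\eta r^2$.

List $F_j$ by decreasing norm and use the second case of Remark 1. Note that $\Delta_j=Ar$. We are left with $q$ points $y$ to clear. Each is $Ar$-isolated from its walls, and these walls have norm at most $|y|-Ar/(2q)$. Also $Ar\le|y|\le|x|+2^jr$.

STEP 2: THE WHOLE PLAN. Let $\delta\le r_0$. As roots take the nonzero points of $\delta\mathbb Z^{k-1}$ of norm at most $R_1/2$, listed by nonincreasing norm. There are $t=\Theta(\delta^{1-k})$ of them, and each is $\delta$-isolated from the later ones. We clear each root past the later ones and concatenate the plans.

To clear a root, start with $r=\delta$ and apply rounds recursively as long as $r\le r_0$. Since $A\ge2$, the norm grows along a branch by at most $2^{j+1}r_0\le R_1/2$, so every round is legitimate. When the rounds stop, the Escape Lemma applies with the constant $\kappa=r_0/(2q)$.

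A branch has at most $1+\log_A(r_0/\delta)$ rounds. So each root needs $O(\delta^{-\alpha})$ vectors, and the whole plan has $O(t^{1+\alpha/(k-1)})$ vectors. This exponent is as close as we wish to
$$1+\frac{\log_2D}{\gamma(k-1)}=1+\frac{1-\gamma}{\gamma}=\frac1\gamma.$$
The margin is $\Omega(\delta^2)=\Omega(1/t)$. Thus for every large $N$ there is a plan with at most $N$ vectors, at least $N^{\gamma-\epsilon/2}$ roots, and margin $\Omega(1/N)$.

STEP 3: THE INSTANCE. Apply Lemma 3 with $\rho=\Theta(N^2)$. Space the nodes of $H$ evenly from $0$ to $e_1$, using enough of them to bring the total to $n$. Let $Q=[-2,2]^k$. Every root has polar angle less than $1^\circ$. So for large $n$ its edge to $H$ is longer than 4 and leaves $Q$ through the facet $x_k=-2$.

For (a), take $N=\lfloor n/2\rfloor$. For (b), take $N=\lfloor\log n/(\log\log n)^2\rfloor$. Then the instance has diameter at most $2\rho^N=n^{o(1)}$, and its internode distances are at least $1/n$. Scale it so that the bounding box has side $n^3$. □

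## 3 Proof of Escape Lemma

We split points recursively in the chart until both the norm and the gap to the walls are absolute constants. A fixed configuration on the sphere then finishes the plan. The following observation transfers a split from the chart to the sphere.

**LEMMA 6** *Let $r_1<r_2\le1$ and $r_1\le0.6|x|$. Suppose each of $D$ points $y$ has $|x|\le|y|\le2$ and $|x-y|\le r_1$. Suppose each wall has $|w|\le|x|$ and $|x-w|\ge r_2$. Then $\{x\}$, with these children and a suitable threshold, satisfies (P1)–(P3) with margin $\mu=(r_2^2-r_1^2)/25$.*

PROOF: Since $|w|\le|y|$, equation (2) gives
$$\langle\hat x,\hat y\rangle-\langle\hat x,\hat w\rangle\ge\frac{2(r_2^2-r_1^2)}{(1+|x|^2)(1+|y|^2)}\ge2\mu.$$
It also gives $\langle\hat x,\hat y\rangle\ge0.82$. Take the threshold $\min_y\langle\hat x,\hat y\rangle-\mu$. □

### 3.1 Degree Three

Let $d=3$ and $k\ge4$. Choose a plane of the chart through $0$ and the starting point, and identify it with $\mathbb C$. Choose a unit vector $v\in\mathbb R^{k-1}$ orthogonal to this plane, and regard it also as a vector of $\mathbb R^k$. This is where we need $k\ge4$.

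Say that $x\in\mathbb C$ has *type* $b\in(0,1]$ if every wall has $|w|\le(1-0.575b)|x|$, with at most one exception. The exceptional wall must lie in $\mathbb C$, have norm at most $(1-0.35b)|x|$, and make an angle of at least $37b^\circ$ with $x$ at the origin. The starting point has type $\kappa$.

STEP 1: SPLITTING. Let $x$ have type $b$, with $|x|<0.95$. After a reflection, we may assume that the exceptional wall, if any, has argument $\arg x-\theta$ with $37b^\circ\le\theta\le180^\circ$. Give $x$ the children
$$y=(1+0.55b)\,e^{-6b^\circ i}\,x,\qquad z=(1+0.005b)\,e^{32b^\circ i}\,x.$$
For $\phi$ in radians, $|(1+a)e^{i\phi}-1|^2\le a^2+(1+a)\phi^2$. Hence both children are within $\sqrt{0.32}\,b|x|$ of $x$. Ordinary walls are at distance at least $0.575b|x|>\sqrt{0.33}\,b|x|$. The exceptional wall is at distance at least $|x|\sin(37b^\circ)\ge0.6b|x|$. So Lemma 6 applies.

We clear $y$ first, with $z$ as an additional wall, and then clear $z$.

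CLAIM: *Both children have type $b'=\min(1,1.003b)$.*

PROOF: For $y$, all the old walls are ordinary, because
$$\frac{1-0.35b}{1+0.55b}\le1-0.58b.$$
Its exceptional wall is $z$, which is at angle $38b^\circ$ from $y$ and has $|z|/|y|\le1-0.3516b$.

For $z$, the ordinary walls have $|w|/|z|\le1-0.577b$. The exceptional wall has $|w|/|z|\le1-0.353b$ and is at angle at least $69b^\circ$ from $z$.

These bounds suffice, since $0.575b'<0.577b$, $0.35b'<0.3516b$ and $37b'<38b$. □

In each branch, continue until $|x|\ge0.95$ for the first time. Every split multiplies the norm by at least $1+0.005\kappa$ and has margin $\Omega(\kappa^4)$. So the size and the margin are bounded in terms of $\kappa$.

Along a branch, the types less than 1 form a geometric progression with sum less than 335. During those splits the norm grows by a factor less than $e^{0.55\cdot335}<e^{185}$. Since we started at norm at most $e^{-200}$, every branch stops with type 1. Its final norm $\tau=|x|$ lies in $[0.95,1.4725]$.

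STEP 2: THE POSITION ON THE SPHERE. An ordinary wall now has $|w|\le0.425\tau$, so by (2),
$$1-\langle\hat x,\hat w\rangle\ge\frac{2(0.575)^2}{(\tau^{-2}+1)(1+0.425^2\tau^2)}\ge\frac{0.66}{2.46}.$$
The exceptional wall has $|w|\le0.65\tau$ and $|x-w|^2\ge(1+0.65^2-1.3\cos37^\circ)\tau^2\ge0.384\tau^2$. So
$$1-\langle\hat x,\hat w\rangle\ge\frac{0.768}{(\tau^{-2}+1)(1+0.65^2\tau^2)}\ge\frac{0.768}{2.92}.$$
Thus $\langle\hat x,\hat w\rangle\le0.737$ for every wall. The polar angle of $\hat x$ exceeds that of every wall by at least
$$2\arctan\tau-2\arctan(0.65\tau)=2\arctan\frac{0.35}{\tau^{-1}+0.65\tau}>23.6^\circ.$$
The three denominators above are convex in $\tau$, so each bound needs checking only at the two ends of the interval.

The polar angle of $\hat x$ is less than $112^\circ$. Let $\nu$ be the unit vector on the meridian of $\hat x$ whose polar angle is larger by $67^\circ$. Every wall has $\langle\nu,\hat w\rangle\le\cos90.6^\circ<-0.01$. The vector $v$ is orthogonal to $\hat x$ and $\nu$. Every wall lies in $\mathbb C$ or has norm at most $R_0$, so $|\langle v,\hat w\rangle|\le2R_0$.

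STEP 3: FINISHING. Let $\beta=\sqrt{1-0.74^2}=0.6726\ldots$. Give $\hat x$ the threshold $0.7385$ and the children
$$u_\pm=0.74\,\hat x\pm\beta v.$$
We clear $u_+$ first, with $u_-$ as an additional wall. Give $u_\pm$ the threshold $0.56$ and the two children
$$(\cos\phi)\,\nu\pm(\sin\phi)\,v,\qquad\phi\in\{28^\circ,89^\circ\}.$$
The inner products of $u_\pm$ with its children exceed $0.57$. Its inner products with the old walls are at most $0.74\cdot0.737+2R_0<0.55$, and $\langle u_+,u_-\rangle<0.1$. So (P1) and (P2) hold.

Make each pair of children a childless group. Its two vectors are $61^\circ$ apart, which gives (P3). Their inner products with the old walls are at most $-0.01\cos89^\circ+2R_0<-10^{-4}$. Finally, a child of $u_+$ has inner product $0.74\cos67^\circ\cos\phi-\beta\sin\phi<-0.06$ with $u_-$. This gives (P2), and proves the lemma for $d=3$. □

### 3.2 Larger Degrees

Fix a set $U\subset\mathbb R^m$ of $D^4$ unit vectors with pairwise inner products at most $0.01$. By Hoeffding's inequality, normalized random sign vectors give such a set with $m=O(\log d)$. We take $m\ge\log_2d$ and $k_0(d)=10m+2$.

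In the chart, choose a subspace $E$ of dimension $6m+1$ containing the starting point. Choose $m$-dimensional subspaces $V_1,\dots,V_4$ orthogonal to $E$ and to each other.

Call a wall of $x$ *recent* if it is a sibling, in the recursion below, of $x$ or of one of its four nearest ancestors. Say that $x\in E$ has *type* $a\in(0,0.4]$ if

- recent walls have $|w|\le|x|$ and $|x-w|\ge a|x|$, and
- all other walls have $|w|\le(1-a)|x|$.

The starting point has type $\kappa$.

STEP 1: SPLITTING. Let $x$ have type $a$, with $|x|<0.5$. Choose an $m$-dimensional subspace $V\subset E$ orthogonal to $x$ and its recent walls. Give $x$ the children
$$y=(1+0.4a)x+0.9a|x|u,$$
where $u$ ranges over $D$ vectors of a copy of $U$ in $V$. Such a $V$ exists because $x$ and its recent walls lie in the span of one vector and the subspaces used in the last five splits. We have $|y-x|^2=0.97a^2|x|^2$, so Lemma 6 applies.

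Each child has type $a'=\min(0.4,1.01a)$, in whatever order we clear them. To see this, note that $(1+0.4a)|x|\le|y|\le1.22|x|$, so $a'|y|\le1.24a|x|$. There are four kinds of walls.

1. A sibling of $y$ has the same norm and is at distance at least $0.9\sqrt{1.98}\,a|x|>1.26a|x|$.
2. A wall that remains recent is orthogonal to $u$ and has $\langle x-w,x\rangle\ge0$. Hence $|y-w|^2\ge|x-w|^2+0.81a^2|x|^2\ge1.81a^2|x|^2$.
3. A wall that ceases to be recent has the norm of the fifth ancestor of $y$. The five splits since then had types at least $0.95a'$. So $|w|/|y|\le1/(1+1.9a')\le1-a'$.
4. Any other wall has $|w|/|y|\le(1-a)/(1+0.4a)\le1-1.2a$.

Stop each branch when $|x|\ge0.5$ for the first time. As before, the size and the margin are bounded in terms of $\kappa$. The types less than $0.4$ sum to less than 41, and a split multiplies the norm by at most $1+a$. So each branch stops with type $0.4$ and $0.5\le|x|\le0.61$.

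By (2), every wall now has $\langle\hat x,\hat w\rangle\le1-0.32|x|^2/(1+|x|^2)^2\le0.9488$. The polar angle of $\hat x$ is less than $63^\circ$, and no wall has a larger one.

STEP 2: FINISHING. For $i=1,\dots,4$, let $\nu_i$ be the unit vector on the meridian of $\hat x$ whose polar angle is larger by $\theta_i$. Let $F_i$ consist of $D^i$ vectors $(\cos\phi_i)\nu_i+(\sin\phi_i)u$, with $u$ taken from a copy of $U$ in $V_i$. Let $F_0=\{\hat x\}$. The angles are given in the table below.

For $i\ge1$, a vector of $F_i$ has inner product at most $\cos\phi_i\cos\theta_i+2R_0$ with any wall, and two vectors of $F_i$ are at least $\sqrt{1.98}\sin\phi_i$ apart. A vector of $F_i$ and one of $F_{i+1}$ have inner product $\cos\phi_i\cos\phi_{i+1}\cos(\theta_{i+1}-\theta_i)$. We obtain:

| $i$ | $\theta_i$ | $\phi_i$ | walls, at most | threshold | children, at least | separation, at least |
|---|---|---|---|---|---|---|
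| 0 | $0^\circ$ | $0^\circ$ | 0.9488 | 0.9493 | 0.9497 | |
| 1 | $18^\circ$ | $3^\circ$ | 0.950 | 0.952 | 0.955 | 0.07 |
| 2 | $33^\circ$ | $8^\circ$ | 0.831 | 0.84 | 0.844 | 0.19 |
| 3 | $57^\circ$ | $21^\circ$ | 0.509 | 0.52 | 0.537 | 0.50 |
| 4 | $91^\circ$ | $46^\circ$ | $-0.012$ | 0 | | 1.01 |

Each row satisfies (P1)–(P3), and the first case of Remark 1 completes the plan. □

## 4 Crossing Lemmas

In this section $k\ge2$, and $L$ is the side of the bounding box. We root an optimum tree at any node and direct its edges away from the root. Two edges are *comparable* if one lies below the other.

### 4.1 Long Edges

**THEOREM 7** *An optimum tree has $O(\log(2+L/s))$ edges of length at least $s$ that meet a given ball of radius $s$.*

PROOF: We use two exchanges.

(i) If $f$ and $f'$ are distinct free nodes, then no edge on the tree path between them is longer than $|ff'|$. Otherwise we could replace that edge by $ff'$.

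(ii) If the edge $(a',b')$ lies below $(a,b)$, then $|ab|+|a'b'|\le|aa'|+|bb'|$. Replacing the two edges by $aa'$ and $bb'$ gives a spanning tree with the same degrees.

Each edge to be counted contains a directed segment $pq$ of length $s$ inside the concentric ball of radius $2s$. Partition that ball into $O(1)$ cells of diameter at most $s/4$, and classify the edges by the cells of $p$ and $q$. Two edges of one class satisfy
$$|aa'|+|bb'|\le|ab|+|a'b'|-2s+s/2.$$
By (ii) they are incomparable. It suffices to bound the number $t$ of edges in one class.

From each of these edges start a random walk $e_0,e_1,\dots$ down the tree. The walk stops when the head of its current edge is free. Otherwise it takes a uniformly random child edge, of which there are at least two.

Let $j$ be the first index maximizing $|e_j|2^{j/(2k)}$, and let $M\ge s$ be the maximum. Call $e_j$ the *key edge*. Say that the walk has *type* $(j,l)$ if $2^ls\le M<2^{l+1}s$. The length of the walk is at most $\sum_iM2^{-i/(2k)}=O(M)$. So it ends within $O(2^ls)$ of the center of the ball.

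Fix a type. For each possible key edge of this type, choose one walk of this type that has it as key edge. Distinct key edges are incomparable, since they have the same depth $j$ below equal or incomparable starting edges. So the tree path between the ends of two chosen walks contains both key edges. By (i), these ends are at least $2^ls\,2^{-j/(2k)}$ apart. Comparing volumes, there are $O(2^{j/2})$ possible key edges of this type.

Each of them can be reached by only one of the $t$ walks, with probability at most $2^{-j}$. Hence the expected number of walks of type $(j,l)$ is $O(2^{-j/2})$. Since $0\le l\le\log_2(\sqrt kL/s)+j$, summing over all types gives $t=O(\log(2+L/s))$. □

REMARK 2 The same classes recover the known packing property at the two extremes. In a salesman path rooted at one end, all edges are comparable, so each class has at most one edge. In an MST, incomparable edges $(a,b)$ and $(a',b')$ satisfy $|bb'|\ge\max(|ab|,|a'b'|)$. But the directions within a class differ by less than $60^\circ$, so $|bb'|\le s/4+\max(|qb|,|q'b'|)$, which is smaller. In particular, the order $\log d$ of the dimension in Theorem 1 cannot be lowered.

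### 4.2 Rearrangeable Paths

Following [2], the *rearrangeable path* of an edge $e$ is the downward path that starts with $e$, ends at a free node, and has the fewest edges. Ties are broken by a fixed ordering of the children of each node. As observed in [2, Remark 1], such a path has at most $h=\lceil\log_2n\rceil$ edges, and two such paths that share an edge end at the same node.

**THEOREM 8 (SHARP CROSSING LEMMA)** *Fix $k\ge2$, $d\ge3$ and $c>0$. Let $L=n^3$, and let $S$ be a $(k-1)$-dimensional cube of side $s\ge1$. An optimum tree has $O(\log^{2k-1}n)$ edges that cross $S$ and have rearrangeable paths longer than $s/(c\log n)$.*

*For $d\in\{3,4\}$ and all large $n$, some instance with internode distances at least 1 has $\Omega(\log^{2k-1}n)$ such edges, for a suitable root and a suitable $S$.*

PROOF: (Upper bound) We apply the patching action of [2] inside small balls instead of along all of $S$. We use the standard fact [5] that any $j$ points in a ball of radius $M$ in $\mathbb R^k$ have a tour of length $O(Mj^{1-1/k})$.

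At most $h$ of the paths in question end at any one node. Keep one path for each end node. The remaining paths are edge-disjoint. Divide them into $O(\log n)$ categories with lengths in $(M,2M]$, where $M=2^is/(c\log n)$ and $i\ge0$. For each category, cover $S$ by $O(1+(s/M)^{k-1})$ balls of radius $M$.

Suppose $K\ge1$ paths of the category meet one ball. They lie in the concentric ball of radius $3M$. Delete all their edges, saving at least $KM$.

The head of each deleted edge now has degree at most $d-2$: it lost its parent edge, and it either was free or also lost a child edge. Each component other than the root's contains exactly one such head. The root's component contains the tail of a deleted edge, and this tail is now free.

A path from this tail through all the heads restores a spanning tree of degree at most $d$. It can be chosen to have length $O(M(Kh)^{1-1/k})$. By optimality, $K=O(h^{k-1})$. The total number of edges is therefore
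$$O(h^k)\sum_i\left(1+(2^{-i}\log n)^{k-1}\right)=O(\log^{2k-1}n).\qquad\square$$

PROOF: (Lower bound) We draw a tree of degree at most $d$ that is the unique MST of its nodes, and hence the unique optimum tree. Realizing a tree as an MST by shrinking its edges geometrically is an idea of Monma and Suri [11]. Let $g=2\lfloor(\log_2n)/200\rfloor$, $\ell=100g$ and $\xi=1/100$. We call $e_k$ the vertical direction, and we rescale at the end.

STEP 1: THE GADGET. In the plane of $e_1$ and $e_k$, draw a *spine* $v_0,\dots,v_{2g}$ starting at the origin. Its first $g$ edges are *short*. They have length 1 and directions alternately $45^\circ$ and $-45^\circ$. Its last $g$ edges are *long*. They have length $\ell$ and directions alternately $35^\circ$ and $125^\circ$. The angle of the spine is $100^\circ$ at $v_g$ and $90^\circ$ at the other inner nodes.

At each inner node attach $d-2$ *side edges* of length $\xi$. Their directions are chosen from the two at $\pm35^\circ$ to the ray opposite the bisector of the spine angle. For $l<2g$, give the head of each side edge of length $\xi^l$ a further $D$ side edges of length $\xi^{l+1}$. These turn by distinct angles from $\{0^\circ,\pm70^\circ\}$.

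Thus sibling side edges are at least $70^\circ$ apart. Each side edge makes an angle of at least $95^\circ$ with every longer edge at its tail. The whole gadget lies within distance $\ell$ of the line through $v_g$ with direction $80^\circ$.

STEP 2: THE INSTANCE. Put $s=\frac12cg\ell\log n$ and $J=\lfloor s/(20\ell)\rfloor=\Theta(\log^2n)$. Translate the gadget by each horizontal vector in $10\ell\{0,\dots,J-1\}^{k-1}$. Distinct copies are more than $7\ell$ apart.

From each copy of $v_0$ drop a vertical segment of length $10\ell$. Join the lower ends by a Hamiltonian path along the horizontal grid. Subdivide all these segments into edges of a common length $\beta=\Theta(n^{-1/5})$, which is less than $\xi^{2g}$. Call the result the *base*. So far there are $o(n)$ nodes. Extend the base downward from one end of the Hamiltonian path, with edges of length $\beta$, until there are $n$ nodes. Root the tree at the lowest node.

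CLAIM: *If $p$ and $q$ are nonadjacent nodes, then $|pq|$ exceeds the length $\Lambda$ of the longest edge on the tree path between them.*

PROOF: First let $p$ and $q$ lie in one gadget. The edges of length $\Lambda$ on their path form a subpath, from $p'$ to $q'$ say. It lies among the long edges, among the short edges, or in a star of sibling side edges. The remaining parts, from $p'$ to $p$ and from $q'$ to $q$, each have length at most $0.02\Lambda$. If the subpath has two or more edges, then $|p'q'|\ge2\Lambda\sin35^\circ>1.14\Lambda$, and we are done.

Suppose it is a single edge. We show that $\langle p-p',q'-p'\rangle<0$ unless $p=p'$. There are two cases.

- The part from $p'$ to $p$ starts with a side edge. This edge makes an angle of at least $95^\circ$ with $p'q'$. The later edges total at most $0.02$ of its length, and $\cos95^\circ<-0.08$.
- We have $p'=v_g$ and $q'=v_{g+1}$, and the part starts with short edges. These make angles of $100^\circ$ or $170^\circ$ with $p'q'$. They are followed by side edges of total length at most $0.02$.

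The same holds at $q'$. So the projection of $pq$ on the line $p'q'$ is longer than $\Lambda$.

Nodes of different gadgets are more than $\ell$ apart. The base is an induced subgraph of a cubic lattice of spacing $\beta$, so the claim also holds within the base.

Finally, let $q\ne v_0$ lie in a gadget, and let $p\ne v_0$ lie in the base. If $p$ is not on the vertical segment of that gadget, then $|pq|>\ell$. Suppose it is. If $q$ has nonnegative height, then $|pq|>|v_0q|\ge\Lambda$ by the first case. Otherwise $q$ hangs by side edges from some $v_i$ with $2\le i\le g$. Then $|pq|\ge\sqrt2-0.02>1=\Lambda$. □

By the claim, the tree is the unique MST. Its degrees are at most $d$.

STEP 3: COUNTING. All inner nodes of the spine and of the side trees have degree $d$. From $v_i$, with $i\ge1$, the spine reaches a free node in $2g-i$ edges, whereas the side trees need $2g$. So the rearrangeable path of each short edge follows the spine to its end. Its length exceeds $g\ell>s/(c\log n)$.

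A suitable horizontal cube $S$ of side $s$ at height $\sqrt2/4$ is crossed by all the short edges. There are $gJ^{k-1}=\Omega(\log^{2k-1}n)$ of them. The bounding box has side at most $n$, so scaling it to $n^3$ makes $s$ and all internode distances at least 1. □

## 5 Conclusions

Does the packing property hold for optimum trees in the plane, or in $\mathbb R^3$? For $d=3$ the exponent $\gamma$ is 0 in the plane, so our construction gives nothing there. In $\mathbb R^3$ it is $1/2$, and the only missing piece is a substitute for Step 3 of Section 3.1, which uses the extra direction $v$. We also do not know whether $\gamma$ is the best exponent in Theorem 1.

Our examples concern exact optima. They limit what can be proved about such trees, but they imply no computational hardness and do not rule out a polynomial time approximation scheme.
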